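# Reinforcement Learning with Corrupted State and Reward Channels in Lossless Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees known for corrupt reward MDPs assume that the agent sees its state. We remove this assumption. In up to $q$ of the $n$ states of a finite communicating MDP, an adaptive adversary writes the agent's percept, including both the reward and the apparent state. Elsewhere the reward is observed exactly. In general, a single such state can defeat every agent. Our main result is that this obstacle disappears in *lossless* environments, where the old and the new state determine each other given the action and a trusted signal, which may be empty. There, an agent that knows neither the dynamics nor its state earns, up to a sublinear term, the best true reward that could be guaranteed knowing both. With decoupled feedback from more than $2q$ observers per state, its regret is sublinear. One non-invertible transition can lower the attainable guarantee from nearly 1 to nearly 0 per step. The general agent is computationally inefficient. However, if the actions are permutations and non-corrupt states display distinct names, the true state can be recovered in polynomial time when $n>3q$, and this threshold is tight.

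## 1 Introduction

An agent that can disturb its reward sensor can often disturb its other sensors too. It may then be wrong about where it is, as well as about how good that place is.

**Example 1 (Delusion box).** An agent enters a device that controls all of its inputs (Ring and Orseau, 2011). The device simulates a large world in which the agent does its job well.

**Example 2 (Spoofed position).** A delivery robot drives into a yard where its position and reward signals are forged. It seems to be visiting many customers, but it never leaves the yard.

Everitt et al. (2017) introduced corrupt reward MDPs (CRMDPs) and gave two defences against a limited number of corrupt states. *Quantilisation* (Taylor, 2016) spreads the agent over many high reward states. *Decoupled RL* lets many states vote on the reward of each state. Both defences count distinct states, and in the examples above one state can pose as many. The first two open questions of Everitt et al. ask what happens when the state is hidden or misreported, and when the corruption responds to the agent's actions, as in a delusion box. This paper addresses both at once.

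Later work on corrupt rewards has largely kept the state visible. This includes the detection of spiky corruption (Mancuso et al., 2019), methods that constrain state occupancies (Kosoy, 2018; Laidlaw et al., 2024), and decoupled approval, which handles additive, query-independent corruption (Uesato et al., 2020). Hibbard (2012) and Everitt et al. (2021) study how to remove the incentive for self-delusion. Corruption-robust RL bounds the number of corrupted episodes (Lykouris et al., 2019), or corrupts steps independently at random (Maity and Mitra, 2026). In our setting, the agent's own behaviour can cause almost every step to be corrupted. Technically, the closest work is on learning permutation automata without resets (Rivest and Schapire, 1993), where the outputs are truthful.

We prove the following for finite communicating environments with at most $q$ corrupt states.

- One corrupt state can give every agent near-maximal regret, even if the true reward function is known (Theorem 1).
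- In lossless environments, **hiding the state costs nothing in long-run guaranteed reward** (Theorem 3). For stationary corruption the agent matches the best guarantee of an informed agent. For adaptive corruption it matches that guarantee for the lowest rewards the adversary can show. Every standard CRMDP is lossless, and so are some environments with no trusted signal at all.
- This can fail completely when a single transition violates losslessness (Theorem 2).
- Decoupled RL also survives in lossless environments, if feedback refers to states by routes and each state has more than $2q$ observers (Theorem 4).
- With permutation dynamics and named states, the state can be recovered efficiently if fewer than a third of the states are corrupt, and not in general at one third (Theorem 5).

The agent of Theorem 3 need not find out where it is. Instead, we show that a model built from permutations cannot overstate the reward it guarantees, *even when the model is wrong*. The agent may therefore pick the model that promises most.

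## 2 Formalisation

**Definition 1 (Hidden-state CRMDP).** An environment consists of

- finite sets $S$, $A$ and $Y$ of states, actions and *trusted signals*, with $|S|=n$;
- a kernel $P(y,s'\mid s,a)$, with marginal transition function $T(s'\mid s,a)$, and a start state $s_0$;
- a true reward function $r:S\to[0,1]$; and
- a set $C\subseteq S$ of at most $q$ *corrupt states*, and an adversary.

At step $i$ the agent takes an action $a_i$, and $(y_i,s_i)$ is drawn from $P(\cdot\mid s_{i-1},a_i)$. The agent sees $y_i$ and a *percept*, which contains a reward in $[0,1]$ and possibly other data. If $s_i\notin C$, the percept is a fixed function of $s_i$ and shows the reward $r(s_i)$. If $s_i\in C$, the adversary chooses the percept. It knows the agent's program and the whole past, including the true states, but not the agent's future coin tosses.

When $|Y|=1$, the adversary controls every input that the agent receives in a corrupt state. The corruption is *stationary* if each state always shows the same percept, and then $\hat r$ denotes the observed reward function. A standard CRMDP has stationary corruption and $y_i=(s_{i-1},s_i)$.

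The *floor* $\underline r(s)$ is the infimum of the rewards that can be shown in $s$. Thus $\underline r=r$ outside $C$, and $\underline r=\hat r$ for stationary corruption.

**Agents and regret.** An agent knows $n$, $q$, $A$, $Y$ and its horizon $t$. Its return is $G_t=\mathbb E\sum_{i=1}^t r(s_i)$. Its *regret* is the amount by which $G_t$ falls short of the optimal return of a policy that knows the environment and sees the state.

**Communication.** All environments are communicating. That is, the diameter $D$, the largest optimal expected travel time between two states, is finite. Let $\nu$ be the stationary distribution under uniformly random actions, and let $\varphi$ be the smallest positive value of $\nu(s)P(y,s'\mid s,a)/|A|$. This is the frequency of the rarest transition in a random walk. Note that $n|A|\le1/\varphi$.

**Definition 2 (Informed value).** For a transition function $T$, a reward function $f$ and a start state $s$, let
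$$V_t(T,f,s)=\max_\pi\ \min_{|B|\le q}\ \mathbb E^\pi\sum_{i=1}^t f(s_i)\,\mathbf 1[s_i\notin B],\qquad U_t(T,f)=\min_s V_t(T,f,s).$$
Here $B$ ranges over sets of states, and $\pi$ over randomised, history-dependent policies that see the state.

For stationary corruption, $V_t(T,\hat r,s_0)$ is the most that any agent can guarantee, even if it is given $T$, $\hat r$ and the state. This is because the environments with true reward $\hat r\,\mathbf 1_{S\setminus B}$, for $|B|\le q$, can all produce the same observations. The informed value is therefore the value of the best possible quantiliser.

## 3 The Corrupt State Problem

### 3.1 One Corrupt State Is Enough

Following Everitt et al., with no safe states, call an environment *easy* if every state has an action that stays there, and for every $\delta\in[0,1]$ at most $\delta n$ states have true reward below $\delta$. In easy standard CRMDPs, their quantiliser has time-averaged regret $O(\sqrt{q/n})$. This guarantee depends on the state signal.

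**Theorem 1 (Delusion box).** *For all $k\ge2$ and $n\ge4$ there are $k$ easy deterministic environments with $n$ states, $q=1$ and $|Y|=1$ with the following property. Every non-corrupt state displays its own name and the whole true reward function, yet every agent has regret at least $(1-1/k-2/n)t$ in one of the environments.*

*Proof.* The states are a start state $h$, a corrupt state $c$, and $g_0,\dots,g_{n-3}$. The true rewards are $r(c)=1/n$, $r(h)=2/n$ and $r(g_j)=1$. The action *stay* does nothing, and *home* leads to $h$. The action *next* fixes $h$ and $c$ and sends $g_j$ to $g_{j+1}$, with indices modulo $n-2$. There are also $k$ *doors*. In environment $i$, door $i$ leads from every state to $g_0$, and the other doors lead to $c$.

In $c$ the adversary shows the percept of $g_j$, where $j$ counts the *next* actions since the last door. The percepts are then the same function of the actions in all $k$ environments, so the agent's actions have the same law in all of them. For any action sequence and any time, the state is some $g_j$ in at most one environment. The return averaged over the environments is thus at most $t/k+2t/n$, while the optimal return is $t$. ∎

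### 3.2 Simplifying Assumption

The doors merge many states into one, which lets a small box swallow the agent. The following assumption forbids this unless the trusted signal records what was merged.

**Assumption 1 (Lossless environment).** For every $a\in A$ and $y\in Y$ there is a permutation $\sigma_{a,y}$ of $S$ such that $P(y,s'\mid s,a)>0$ only if $s'=\sigma_{a,y}(s)$.

Equivalently, given $a$ and $y$, each of $s$ and $s'$ determines the other. We write $P(y\mid s,a)$ for the law of the signal. The agent knows neither this law nor the permutations. The assumption covers several different situations.

- **Standard CRMDPs**, where $y=(s,s')$.
- **Odometry.** The environment is a gridworld with arbitrary walls and slip probabilities, and $y$ is the displacement actually made.
- **Hidden switches.** The state is a pair $(v,h)$. The part $v$ follows an arbitrary visible MDP, and each of its transitions permutes the hidden part $h$ in an unknown way. Some settings of $h$ may turn on a delusion box.
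- **No trusted signal.** Every action permutes the states, as in a twisty puzzle, or a maze with the actions "turn to the next corridor" and "walk to the other end of this corridor".

### 3.3 One Merging Transition Is Enough

Assumption 1 excludes both unrecorded randomness and unrecorded merging. Unrecorded randomness is harmful even without corruption, since the reward may depend on guessing a hidden coin. The next theorem shows that the ban on merging cannot be relaxed by even one transition.

**Theorem 2 (A single merge).** *For every $\varepsilon>0$ there is a finite class of deterministic environments with $q=2$, $|Y|=1$ and stationary corruption, each of which becomes lossless if one transition is redirected, such that for all large $t$:*

1. *$V_t(T,\hat r,s_0)\ge(1-\varepsilon)t$ in every environment of the class;*
2. *every agent has $G_t\le\varepsilon t$ in some environment of the class.*

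*Proof.* Take integers $k\ge2$, $m\ge3$ and $L\ge4$. States are pairs $(j,h)$ with $0\le j<L$ and $0\le h<m$, and the start state is $(2,0)$. The actions $a_1,\dots,a_k$ add 1 to $j$ modulo $L$. The action *back* moves $j$ along the cycle
$$1\to0\to2\to3\to\dots\to L-1\to1.$$
In environment $i^*\in\{1,\dots,k\}$, the coordinate $h$ changes only as follows.

- Any action taken at $j=2$ adds 1 to $h$ modulo $m$.
- An action $a_i$ with $i\ne i^*$ taken at $j=0$ applies the cycle $m-1\to m-2\to\dots\to1\to m-1$, which fixes 0.
- *Back* taken at $j=1$ changes $h=1$ to $h=0$.

The last rule is the only merge. Repeating $a_{i^*}$ visits all states, so the environment is communicating. The percept is just a reward, which is 1 if $j\in\{0,1\}$ and 0 otherwise. The corrupt states are $(0,0)$ and $(1,0)$, with true reward 0.

An informed policy picks $h$ uniformly from $\{2,\dots,m-1\}$, goes to $(0,h)$, and alternates $a_{i^*}$ and *back*. Whichever two states are corrupt, it earns at least $1-1/(m-2)$ per step in the long run.

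The percepts do not depend on $i^*$, so for the second claim it suffices to consider a fixed action sequence. A *visit* is a maximal run of times with $j\in\{0,1\}$. Apart from at most one action at each end, a visit consists of rounds $(a_i,\textit{back})$. Call a round *wrong* if $i\ne i^*$. List the values of $h$ in the order $1,m-1,m-2,\dots,2,0$. A wrong round advances any non-zero $h$ one place in this list, and no round moves it backwards. After $m$ wrong rounds, the rest of the visit therefore earns no true reward.

At most one index occurs more than $m$ times in the first $2m$ rounds. Hence the visit earns at most $4m+2$ in all environments but one. There are at most $t/(L-2)$ visits, so the return averaged over $i^*$ is at most
$$\frac tk+\frac{(4m+2)\,t}{L-2}.$$
Choose $k$ and $m$ large, and then $L$ large. ∎

## 4 Quantilisation without the State

### 4.1 The Agent

A *model* $\tau$ assigns a permutation $\tau_{a,y}$ of $\{1,\dots,n\}$ to every pair $(a,y)$. Its state starts at $x_0=1$ and is updated by $x_i=\tau_{a_i,y_i}(x_{i-1})$. Percepts never affect it. There are at most $n^{n|A||Y|}$ models. Number the true states so that $s_0=1$. Then $\sigma$ is one of the models, and its state is always the true state.

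A *scramble of order $u$* tosses $u$ fair coins and takes one uniformly random action for each head. Distances between distributions are in total variation.

**Definition 3 (Dead-reckoning agent).** Let $u=\lfloor t^{1/10}\rfloor$, $b=u^2$ and $\gamma=u^{-3}$. All scrambles have order $u$.

1. **Explore.** Repeat $u^8$ times a scramble followed by one uniformly random action. For each model $\tau$, let $f_\tau(x)$ be the lowest reward observed in model state $x$. Let $\hat P_\tau(\cdot\mid x,a)$ be the empirical distribution of the signals that followed action $a$ in model state $x$. Let $\hat T_\tau$ be the transition function on the visited model states that draws $y$ from $\hat P_\tau$ and applies $\tau_{a,y}$.
2. **Filter.** Keep $\tau$ if no other model improves its signal predictions. Precisely, for every model $\tau'$ and every triple $(x,x',a)$ of a $\tau$-state, a $\tau'$-state and an action that occurred, the empirical distribution of the signals following that triple must be within $\gamma$ of $\hat P_\tau(\cdot\mid x,a)$.
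3. **Choose.** Select a kept model that maximises $U_b(\hat T_\tau,f_\tau)$.
4. **Act.** Repeat the following block until time $t$. Scramble, and then for $b$ steps follow a policy attaining $V_b(\hat T_\tau,f_\tau,x)$, where $x$ is the model state after the scramble. Ignore all percepts.

If any step is undefined, the agent acts arbitrarily. When there is no trusted signal, the filter keeps every model.

**Theorem 3 (Hiding the state is free).** *In every lossless communicating environment with at most $q$ corrupt states, and against every adversary, the dead-reckoning agent earns*
$$G_t\ \ge\ V_t(T,\underline r,s_0)-26\,t^{9/10}$$
*for all $t\ge t_0$, where $t_0$ is a fixed polynomial in $|Y|$, $D$ and $1/\varphi$.*

For stationary corruption this is optimal up to the sublinear term, even among agents that see the state and know $T$. No restriction on $q/n$ is needed.

The idea is as follows. In a wrong model, each model state stands for a set of true states, called its *fibre*. All fibres have the same size, and transitions map fibres bijectively onto fibres. A scramble makes the true state nearly uniform in its fibre, and a policy that looks only at the model cannot disturb this. A wrong model may therefore smear the corrupt states over many fibres, but it cannot increase their total weight. The correct model ensures that the best promise is at least the informed value.

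### 4.2 Wrong Models

Fix a model $\tau$ in a lossless communicating environment. Let $O$ be the set of pairs $(s,x)$ reachable from $(s_0,1)$ through possible transitions. Let $X$ be the set of model states occurring in $O$, and let $F(x)=\{s:(s,x)\in O\}$ be the fibre of $x\in X$. Call $\tau$ *compatible* if any two states in the same fibre have the same possible signals under each action. The set $O$ is a finite version of a joining in the sense of Furstenberg (1967).

**Lemma 1 (Fibres).**

1. *Every pair in $O$ is reachable from every other.*
2. *Every true state lies in the same number $k'$ of pairs, and $\lambda(s,x)=\nu(s)/k'$ is stationary on $O$ under uniformly random actions.*
3. *If $\tau$ is compatible, all fibres have the same size $k$, and each $(a,y)$ that is possible in $F(x)$ maps $F(x)$ bijectively onto $F(\tau_{a,y}x)$. Moreover, the fractions $z(x)=|F(x)\cap C|/k$ satisfy $\sum_{x\in X}z(x)\le q$.*

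*Proof.* (1) Take a path from $(s_0,1)$ to $(s,x)$, and extend it until the true state returns to $s_0$. The resulting loop acts on model states by a permutation. Repeating the loop until this permutation becomes the identity leads back to $(s_0,1)$.

(2) If $(a,y)$ can lead from $s$ to $s'$, then $\tau_{a,y}$ injects the model states paired with $s$ into those paired with $s'$. The environment is communicating, so these sets all have the same size and the injections are bijections. They preserve uniform distributions, which gives stationarity.

(3) By compatibility, $\sigma_{a,y}$ injects all of $F(x)$ into $F(\tau_{a,y}x)$. By (1), all fibres then have the same size, and the injections are bijections. Counting $O$ in two ways gives $nk'=|X|k$. Hence
$$\sum_{x\in X}z(x)=\frac{|C|\,k'}{k}=\frac{|C|\,|X|}{n}\le q.\qquad∎$$

The next lemma is a standard Poincaré estimate. What matters is that the same bound holds for all models.

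**Lemma 2 (Scrambling).** *From any pair in $O$, a scramble of order $u$ ends at each $\omega\in O$ with probability between $(1-\eta)\lambda(\omega)$ and $(1+\eta)\lambda(\omega)$, where*
$$\eta=\frac n\varphi\exp\Big(-\frac{u\varphi}{8n^3}\Big).$$

*Proof.* Let $Q$ be the kernel on $O$ of one random action, and let $K=(I+Q)/2$. The scramble has kernel $K^u$. Since $k'\le n$, every pair and every possible transition between pairs has stationary probability at least $\varphi/n$.

Let $g$ have mean zero under $\lambda$, and use the norm of $L^2(\lambda)$. Draw $\omega\sim\lambda$ and $\omega'\sim Q(\omega,\cdot)$. Jensen's inequality gives
$$\|Kg\|^2\le\mathbb E\Big(\frac{g(\omega)+g(\omega')}2\Big)^2=\|g\|^2-\tfrac14\,\mathbb E\big(g(\omega)-g(\omega')\big)^2.$$
We have $\max g-\min g\ge\|g\|$, and a simple path with fewer than $n^2$ edges leads from a maximiser to a minimiser. By Cauchy–Schwarz along this path, the last expectation is at least $\varphi\|g\|^2/n^3$. Thus $\|Kg\|\le e^{-\varphi/(8n^3)}\|g\|$.

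Now fix $\omega$ and take $g=\mathbf 1_\omega/\lambda(\omega)-1$. The claim follows from $\|g\|\le\sqrt{n/\varphi}$ and $\|K^ug\|_\infty\le\sqrt{n/\varphi}\,\|K^ug\|$. ∎

We also need to know that planning in blocks loses little.

**Lemma 3 (Blocks).** *If $T$ has diameter $D$, then $V_t(T,f,s)\le\lceil t/b\rceil\,(U_b(T,f)+D)$ for all $s$, $t$, $b$ and all $f:S\to[0,1]$.*

*Proof.* Let $s^*$ attain the minimum in $U_b=U_b(T,f)$. By the minimax theorem for finite games, there is a random set $B$ of size at most $q$ with the following property. For the reward $g(s)=f(s)\Pr(s\notin B)$, no policy earns more than $U_b$ in $b$ steps from $s^*$.

From any other state, no policy earns more than $U_b+D$ of this reward in $b$ steps. Otherwise one could travel there from $s^*$ and imitate that policy, losing at most $D$ in expectation. Applying this to $\lceil t/b\rceil$ consecutive blocks bounds the return of every policy against the random set $B$, and hence against its worst realisation. ∎

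### 4.3 Proof of Theorem 3

We take $t_0$ large enough that
$$u\ge\max(D,\,4n/\varphi),\qquad \eta\le1/u,\qquad 3\gamma<\varphi,$$
and that the union bound below holds. All of these conditions hold once $u$ exceeds a fixed polynomial in $|Y|$, $D$ and $1/\varphi$.

*Exploration.* Let $E$ be the following event. For every model, every pair $(s,x)$ in its set $O$, and every action $a$, the triple $(s,x,a)$ occurs at least $u^7$ times during exploration, and the empirical distribution of the signals following it is within $\gamma/2$ of $P(\cdot\mid s,a)$.

By Lemma 2, each repetition in Step 1 ends with a given triple with conditional probability at least $\varphi/(2n)\ge2/u$. By a Chernoff bound, the triple occurs fewer than $u^7$ times with probability at most $e^{-u^7/4}$.

The signals following successive occurrences of the triple are independent draws from $P(\cdot\mid s,a)$. For fixed $j\ge u^7$, Hoeffding's inequality applied to each subset of $Y$ shows that the first $j$ draws deviate by more than $\gamma/2$ with probability at most $2^{|Y|}e^{-u/2}$. Exploration lasts at most $2u^9$ steps. Therefore
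$$\Pr(E^c)\le n^{n|A||Y|}\,n^2|A|\,\big(e^{-u^7/4}+2u^9\,2^{|Y|}e^{-u/2}\big)\le1/u.$$
From now on, condition on an exploration history in $E$.

*The chosen model promises enough.* For the correct model $\sigma$, both distributions compared in Step 2 are within $\gamma/2$ of $P(\cdot\mid s,a)$. So $\sigma$ is kept. Also $f_\sigma\ge\underline r$, and $\hat T_\sigma$ is within $\gamma/2$ of $T$ at every state and action. By a step-by-step coupling, the expected $b$-step return of any policy differs by at most $b^2\gamma/2=u/2$ between them. The chosen model $\tau$ therefore satisfies
$$U_b(\hat T_\tau,f_\tau)\ge U_b(T,\underline r)-u/2.\tag{1}$$

*The chosen model is compatible.* Step 2 with $\tau'=\sigma$ shows that
$$\hat P_\tau(\cdot\mid x,a)\text{ is within }3\gamma/2\text{ of }P(\cdot\mid s,a)\quad\text{for all }(s,x)\in O\text{ and }a\in A.\tag{2}$$
Two states in the same fibre thus have signal laws within $3\gamma<\varphi$ of each other. Every possible signal has probability at least $\varphi$, so these laws have the same support. Hence $\tau$ is compatible, and $\hat P_\tau(\cdot\mid x,a)$ uses only signals that are possible throughout $F(x)$.

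Every pair in $O$ was visited, and non-corrupt states show their true reward. Consequently
$$r(s)\ge f_\tau(x)\quad\text{for all }s\in F(x)\setminus C.\tag{3}$$

*The promise is kept in an ideal system.* Consider the system on $O$ that draws signals from $\hat P_\tau(\cdot\mid x,a)$ and updates both coordinates by their permutations. Call a distribution on $O$ *balanced* if, given $x$, the true state is uniform on $F(x)$.

Start the ideal system from a balanced distribution, and let the actions depend only on model states and fresh coins. Given the initial model state, the sequence of actions and signals is then independent of the initial true state. By Lemma 1(3), this sequence maps the initial fibre bijectively onto each later fibre. So even conditional on the whole model trajectory, $s_i$ is uniform on $F(x_i)$.

For the $b$-step policy of Step 4, inequality (3) now gives
$$\mathbb E\sum_{i=1}^b r(s_i)\ \ge\ \mathbb E\sum_{i=1}^b f_\tau(x_i)\,(1-z(x_i))\ \ge\ U_b(\hat T_\tau,f_\tau).\tag{4}$$
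The last inequality holds because $z$ takes values in $[0,1]$ and sums to at most $q$. It is therefore a convex combination of indicators of sets of size at most $q$.

*The real system is close to the ideal one.* Take a stationary distribution of the model state under random actions in the ideal system, and extend it to a balanced distribution $\tilde\lambda$. By the preceding argument, $\tilde\lambda$ is invariant under an ideal scramble.

By (2), real and ideal steps can be coupled with failure probability at most $3\gamma/2$ each. A real scramble from $\tilde\lambda$ thus ends within $3u\gamma/2$ of $\tilde\lambda$. By Lemma 2 it also ends within $\eta$ of $\lambda$, as does a real scramble from any pair. Hence, whatever the past, the last $b$ steps of a real block are within
$$2\eta+\tfrac32(u+b)\gamma\le5/u$$
of $b$ ideal steps started from $\tilde\lambda$. Write $U_b=U_b(T,\underline r)$. By (1) and (4), each block has expected true reward at least
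$$U_b-u/2-5b/u\ \ge\ U_b-6u.$$

*Summing the blocks.* At least $m=\lfloor(t-2u^9)/(u+b)\rfloor$ blocks are completed. Since $t\ge u^{10}$, we have $(1-3/u)\,t/b-1\le m\le t/b$. Using $U_b\le b$,
$$G_t\ge(1-1/u)\,m\,(U_b-6u)\ge mU_b-7t/u.$$
On the other hand, Lemma 3 and $D\le u$ give
$$V_t(T,\underline r,s_0)\le\lceil t/b\rceil(U_b+D)\le mU_b+3t/u+2b+2tD/b\le mU_b+6t/u.$$
The difference is at most $13t/u\le26\,t^{9/10}$. ∎

### 4.4 Implications

Any guarantee on $V_t$ proved for visible states now holds for hidden states too. In particular, the quantilisation bound of Everitt et al. survives with the same order.

**Corollary 1.** *In an easy lossless communicating environment with at most $q$ corrupt states, where $q\ge1$, the dead-reckoning agent has limiting time-averaged regret at most $\sqrt{2q/n}+q/n$ against every adversary.*

*Proof.* Let $m=\lceil\sqrt{2qn}\rceil$. If $m>n-q$, the stated bound exceeds 1, so assume otherwise. Easiness implies that the $i$-th smallest true reward is at least $i/n$. The $j$-th best non-corrupt state therefore has floor at least $1-(q+j-1)/n$.

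An informed policy can pick one of the $m$ best non-corrupt states uniformly, go there, and stay. Against any set $B$ of size at most $q$, its long-run reward per step is at least
$$1-\frac qn-\frac{m-1}{2n}-\frac qm\ \ge\ 1-\frac qn-\sqrt{\frac{2q}n}.$$
Now apply Theorem 3. ∎

Bhamidipaty et al. (2026) show that imperfect world models almost always rank some pair of policies wrongly. Our wrong models may do so too. The proof needs only the one-sided statement (4), that the model does not promise too much.

## 5 Decoupled Reinforcement Learning without the State

Theorem 1 shows that feedback about *named* states can be useless, because the agent may not know which state bears the name. Feedback can instead describe a state by how to reach it.

A *route* is a finite sequence $p$ of action–signal pairs. If $p$ is possible from $s$, write $s\cdot p$ for the state where it ends. Fix a finite set $W$ of routes, known to the agent. In a non-corrupt state $s$, the percept lists $r(s\cdot p)$ for each $p\in W$ that is possible from $s$. In a corrupt state, the adversary writes the list.

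**Assumption 2 (Enough observers).** For every $s'$, there are more than $2q$ pairs $(s,p)$ with $p\in W$ and $s\cdot p=s'$, and no two of these pairs have the same state $s$.

In a standard CRMDP, any observation graph can be represented by taking one route for each edge. Assumption 2 is then the majority condition of Everitt et al., with all reports of a state delivered together.

**Theorem 4 (Sublinear regret in decoupled RL).** *There is an agent that, in every lossless communicating environment with at most $q$ corrupt states that satisfies Assumption 2, has regret at most $26\,t^{9/10}$ against every adversary, for all $t\ge t_0$ as in Theorem 3.*

Counting votes by model state would seem to let one corrupt state vote many times. The proof shows that within each fibre, every true state is still judged by distinct true observers.

*Proof.* Modify the dead-reckoning agent as follows. For a model $\tau$, a visited model state $x'$ and a route $p\in W$, let $x$ be the unique model state that $p$ maps to $x'$. Call $p$ *admissible* for $x'$ if $x$ was visited and $p$ is possible from $x$ under $\hat P_\tau$. Its *vote* is the lowest value reported for $p$ in model state $x$, with a missing report counted as 0. Let $g_\tau(x')$ be the $(q+1)$-th largest vote, or 0 if there are at most $q$ votes. The agent uses $g_\tau$ in place of $f_\tau$, and computes $U_b$ and $V_b$ with $q=0$.

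Condition on $E$. Let $\tau$ be a kept model and let $s'\in F(x')$. By Lemma 1(3), each admissible route $p$ maps its fibre $F(x)$ bijectively onto $F(x')$. So there is an $s\in F(x)$ with $s\cdot p=s'$. By Assumption 2, different routes give different states $s$.

Among $q+1$ routes with the largest votes, one therefore has a non-corrupt $s$. The pair $(s,x)$ was visited, so that route's vote is at most $r(s')$. Hence $r(s')\ge g_\tau(x')$ for **every** $s'\in F(x')$, whether corrupt or not. This gives (4) with $z=0$.

For the correct model, $\hat P_\sigma$ has the same support as $P$, because $\gamma/2<\varphi$. Every state thus receives at least $q+1$ truthful votes, and $g_\sigma\ge r$. This gives (1) with $r$ in place of $\underline r$. The rest of the proof of Theorem 3 is unchanged. With $q=0$, the value $V_t(T,r,s_0)$ is the optimal true return. ∎

## 6 Recovering the State Efficiently

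The agents above search through exponentially many models. This can be avoided when the state is misreported only in the corrupt states, and there are not too many of them. In this section $|Y|=1$ and every action is a permutation. The non-corrupt states display distinct *names* from a known list of $n$ names. The adversary may display any name on the list.

**Theorem 5 (The one-third threshold).** *Consider communicating environments of this kind.*

1. *If $n>3q$, an algorithm using time and steps polynomial in $n$, $|A|$ and $\log(1/\delta)$ outputs, with probability at least $1-\delta$, an isomorphic copy of the transition graph with the current state marked. This holds against every adversary, and needs neither resets nor known inverse actions.*
2. *For every $q\ge1$ and $n=3q$, there are two environments such that no algorithm does so with probability greater than $1/2$ in both.*

After recovery, the agent can track its true state forever, including inside the corrupt region. It can then run any algorithm for standard CRMDPs, treating the first percept seen in each state as that state's fixed percept.

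The proof compares states with random probes, in the manner of program self-correction (Blum et al., 1993), inside a state-discovery procedure like that of Angluin (1987). The main difficulty is to simulate a reset, since the adversary can impersonate any state used as a landmark.

*Proof.* (1) Here $\nu$ is uniform and $\varphi=1/(n|A|)$. By Lemma 2, scrambles of polynomial order have $\eta\le1/(10n)$. We use this order throughout. Write $s\cdot w$ for the state reached from $s$ by the action sequence $w$.

*Probes.* Draw the action sequences $w_1,\dots,w_M$ of $M=\lceil8n^2\ln(3n/\delta)\rceil$ independent scrambles, without executing them. Since $q\le(n-1)/3$, each $s$ satisfies
$$\Pr(s\cdot w_j\in C)\le(1+\eta)\,\frac qn\le\frac13-\frac1{4n}.$$
By Hoeffding's inequality, with probability at least $1-\delta/3$, every state is sent into $C$ by fewer than $M/3$ probes.

*Learning from a landmark.* Suppose we have an oracle for a fixed state $s$. Given $v$, it returns the name of $s\cdot v$ if that state is non-corrupt, and otherwise returns anything. The *signature* of $v$ is the list of answers to $vw_1,\dots,vw_M$.

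If $s\cdot v=s\cdot v'$, the two signatures agree in more than $2M/3$ places. If $s\cdot v\ne s\cdot v'$, the two states remain distinct after every probe. The signatures can then agree only where one of the two endpoints is corrupt, which is in fewer than $2M/3$ places.

This gives an exact equality test. Breadth-first search, keeping one action sequence for each new state, then finds the transition graph with at most $N=(n|A|+1)M$ queries. Call this procedure a *learner*, and let it abort if it finds more than $n$ states.

*Simulating the oracle.* Run one learner for each name, for $nN$ rounds. A round consists of $R=\lceil50n^2\ln(3n^2N/\delta)\rceil$ trials. In a trial, scramble and read the displayed name. If the learner for that name has a pending query, execute it and record the name displayed at its end. After the round, each learner whose name was read in at most $1.5R/n$ trials receives its most frequent recorded answer, if it has one. The others wait.

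Each scramble ends in any given state with conditional probability at least $0.9/n$. By Hoeffding's inequality, with probability at least $1-\delta/3$, every state begins at least $0.8R/n$ queries or idle trials in every round.

Consider the learner for the name of a non-corrupt state $s$. Whenever it receives an answer, more than half of its trials really began in $s$. So the answer is a valid oracle answer for $s$.

There are more than $2n/3$ non-corrupt states, so in each round at least one of their names is read at most $1.5R/n$ times. That learner makes progress unless it has already finished. After $nN$ rounds, some learner of a non-corrupt state has finished, and its output is correct.

*Validation.* Keep the outputs that are strongly connected permutation graphs on $n$ states. Mark each in all $n$ possible ways as a guess of the current state. This gives at most $n^2$ candidates, one of which is correct.

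Treat the candidates as models, and perform $\lceil2n^2\ln(3n^4/\delta)\rceil$ further scrambles. By Lemma 2, with probability at least $1-\delta/3$, every pair in every candidate's set $O$ is visited. Accept a candidate if it has a set $H'$ of $n-q$ states, each of which displayed just one name, with these names distinct. The correct candidate is accepted.

Consider any accepted candidate. By Lemma 1, $O$ is a $k$-regular bipartite graph between the true states and the candidate's states. Let $H$ be a set of $n-q$ non-corrupt true states. An edge between $H$ and $H'$ joins states with the same name, so these edges form a matching. Counting the edges that leave $H$ gives
$$k(n-q)\le(n-q)+kq.$$
If $k\ge2$, this implies $n\le3q$. Hence $k=1$. Then $O$ is the graph of a bijection that commutes with all actions and matches the current states. Any accepted candidate is therefore correct.

(2) Let $S=\{1,2,3\}\times\mathbb Z_q$ and $C=\{3\}\times\mathbb Z_q$, with all rewards 0. Two actions generate all permutations of the first coordinate, and a third adds 1 to the second coordinate. The first environment starts in $(1,0)$ and gives a non-corrupt state $(j,h)$ the name $(j,h)$. The second starts in $(2,0)$ and gives that state the name $(3-j,h)$.

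Under the same actions, the two current states are $(j,h)$ and $(j',h)$ with $j\ne j'$. If neither is corrupt, their names agree. Otherwise exactly one is corrupt, and its adversary displays the other's name. The environments are thus indistinguishable.

However, some action sequence fixes $(j,h)$ and moves $(j',h)$. The two marked graphs are therefore never isomorphic, and no output is correct in both environments. ∎

Theorem 3 still applies to the environments in part (2). An agent can secure the informed value even when it provably cannot locate itself.

## 7 Conclusions

The table summarises the results for finite communicating environments with at most $q$ corrupt states and no trusted state signal beyond $Y$.

| Assumption | Result |
|---|---|
| Easy environment, $q=1$, known rewards | Every agent can have near-maximal regret |
| Lossless except for one transition | Every agent can lose almost all of the informed value |
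| Lossless | The informed value of the floor is attained up to a sublinear term |
| Lossless, route feedback, more than $2q$ distinct observers per state | Sublinear regret |
| Permutation actions, named states, $n>3q$ | The state is recovered in polynomial time |

For agent design, the results suggest that a trusted record of *changes* can replace a trusted view of the *state*. The record has to make transitions invertible, but the agent need not be told what it means. Corruptible percepts can then be used to score models, provided that they never drive the model's state.

**Future work.** Several limitations remain.

- (Computation) Theorems 3 and 4 use exponential computation. Can their guarantees be reached in polynomial time?
- (Learning time) The exponent $9/10$ has not been optimised, and $1/\varphi$ can be exponential in $n$ when random walks explore poorly. What is the optimal rate?
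- (Noisy rewards) Taking the lowest observed reward relies on non-corrupt rewards being exact. Does hiding the state remain free when they are noisy?
- (Partial loss) Theorem 2 rules out a guarantee based only on the number of merging transitions. Is there another measure of lost information that determines the cost of hiding the state?
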